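# ROUND-OPTIMALITY OF ACCELERATED REGULARIZED NEWTON METHODS AMONG SPLITTING METHODS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $f+\varphi$ on $\mathbb R^n$, where $f$ is convex with a $\nu$-Hölder Hessian and $\varphi$ is closed and convex. The known lower bounds for this class hide $f$ behind a local oracle. We prove that in high dimension the rate of accelerated regularized Newton methods remains optimal when $f$ is known completely. We consider two classes of randomized methods. In the first, each round solves exactly $W$ problems $\min(q+\varphi)$, with $q$ taken from a fixed semialgebraic family of convex models of size $D$. In the second, $f$ and $\varphi$ are held by two processors of unlimited power that exchange arbitrary $b$-bit messages. Both classes need $\Omega(N)$ rounds, $N=\epsilon^{-2/(4+3\nu)}$, provided that $n\ge CN^3\ln(DW)$ or $n\ge CN^3\ln(nb)$, respectively. Under a similar condition we determine the optimal linear rate for $\varphi$ uniformly convex of degree $2+\nu$. In the second class, constant-factor Chebyshev approximation needs $\Omega((n/\ln(nb))^{1/3})$ rounds.

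**Key words.** composite minimization, second-order methods, Hölder condition, lower complexity bounds, communication complexity

**AMS subject classifications.** 49M15, 68Q11, 90C25, 90C60

## 1. Introduction.

### 1.1. Motivation.

Grapiglia and Nesterov [11] minimize $f+\varphi$ by solving a sequence of subproblems in which $\varphi$ is kept intact and $f$ is replaced by a regularized Taylor model. When the Hessian of $f$ is $\nu$-Hölder, their method needs $\mathcal O(\epsilon^{-1/(2+\nu)})$ subproblems. It converges linearly if $\varphi$ is uniformly convex of degree $2+\nu$. Schemes of Monteiro–Svaiter type lowered the exponent to $2/(4+3\nu)$ [8, 16, 20]. This exponent is optimal for methods that learn $f$ through its derivatives; see [3, 9, 12], and [5] for the uniformly convex case.

Those lower bounds work by hiding $f$. In composite minimization, however, $f$ is usually given by a formula, and the expensive operation is the subproblem. Knowledge of $f$ can reduce the number of subproblems substantially. For Lipschitz functions, smoothing replaces $\epsilon^{-2}$ by $\epsilon^{-1}$ [17]. In dimension $n$, self-concordant barriers lead to about $\sqrt n\ln(1/\epsilon)$ subproblems without any smoothness of $f$ [18, 21]. One may therefore expect that better metrics, richer models, randomization, or parallelism would also beat the exponent $2/(4+3\nu)$.

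We show that in high dimension they do not. We even allow the two terms to be processed by arbitrary algorithms, and restrict only the size of what passes between them. This size enters our assumptions through its logarithm.

The closest earlier results restrict the computations instead. Arjevani and Shamir [2] bound the number of communication rounds under a structural assumption on the points that a machine can generate. Without that assumption they treat one round. Their smooth instances are quadratic, and so can be transmitted in one message of $\mathcal O(n^2)$ numbers. Woodworth and Srebro [24] allow gradients and Euclidean proximal steps. Adil et al. [1] treat zero-respecting methods with a fixed $\ell_p$ proximal oracle. For unrestricted protocols, [22, 23] study the total number of bits, and [4] studies rounds for exact linear programming in fixed dimension.

Our proof combines several known ideas. Dividing a chain into odd and even links is used in [2], and links with a flat region in [24]. Storing many bits in nearly orthogonal vectors appears in [14]. Pointer chasing is analyzed in [19], and the counting of semialgebraic patterns in [10]. We use these to store an arbitrary large permutation in a convex function whose Hölder constant does not depend on the size of the permutation. As a result, the bounds on the number of rounds lose no logarithmic factor.

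### 1.2. Contents.

Section 2 defines the problem class and the two classes of methods. Section 3 constructs the hard instances, and section 4 proves the lower bounds. Section 5 gives a cubic regularized Newton scheme that attains them. Auxiliary results are collected in the appendix.

### 1.3. Notation and generalities.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $I_X$ for the convex indicator of a set $X$, and $[M]=\{1,\dots,M\}$. Throughout, $\nu\in[0,1]$ and $s=2+\nu$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2. Problem statement.

We consider the problem
$$F^*=\min_{x\in\mathbb R^n}\{F(x)\equiv f(x)+\varphi(x)\}. \tag{2.1}$$
It belongs to the class $\mathcal P(H,\sigma,R)$ if the following conditions hold. The function $f$ is convex and twice differentiable, with
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu\qquad\forall x\ne y. \tag{2.2}$$
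The function $\varphi$ is proper and closed, its domain lies in $\{\|x\|\le R\}$, and for all $\alpha\in[0,1]$,
$$\varphi((1-\alpha)x+\alpha y)\le(1-\alpha)\varphi(x)+\alpha\varphi(y)-\frac{\sigma\alpha(1-\alpha)}s\|x-y\|^s. \tag{2.3}$$
The case $\sigma=0$ is plain convexity. An *$\epsilon$-solution* is a point with $F(x)-F^*\le\epsilon$. We set
$$N=\Big(\frac{HR^s}\epsilon\Big)^{\frac2{4+3\nu}},\qquad K=\Big(\frac H\sigma\Big)^{\frac2{4+3\nu}},\qquad L=\ln\frac{\sigma R^s}\epsilon,$$
where the last two quantities require $\sigma>0$. All methods know $n,\nu,H,\sigma,R$, and $\epsilon$.

**Definition 2.1.** A *model family of size* $D\ge\max\{n,2\}$ is a set of closed convex functions $q_\theta:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $\theta\in\Theta\subseteq\mathbb R^D$, such that
$$q_\theta(x)\le\tau\iff\exists w\in\mathbb R^D:\ \Phi(\theta,x,\tau,w).$$
Here $\Phi$ is a Boolean combination of at most $D$ real polynomial inequalities of degree at most $D$.

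A *subproblem method of width* $W$ for this family knows $f$ completely. In each round it selects at most $W$ models $q$, by any randomized rule. For each of them it receives an exact minimizer of $q+\varphi$ and the value of $\varphi$ there, or a report of infeasibility. At the end it outputs a point.

The family is fixed before $f$, since otherwise $q=f$ would solve (2.1) at once. A family of size $\mathcal O(n^2)$ contains all convex quadratics with a cubic regularizer or a trust region in an arbitrary Euclidean metric. The models of [11] with rational $\nu$ and convex polynomial models of fixed degree form families of polynomial size. So do sums and maxima of polynomially many such models. The parameters $\theta$ have unlimited precision.

**Definition 2.2.** In a *splitting protocol with $b$-bit messages*, one processor knows $f$ and another knows $\varphi$. They share random bits and have unlimited computing power. In each round, each sends $b$ bits to the other. At the end, a designated processor outputs a point.

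## 3. The hard instances.

Fix $\eta\in(0,\frac12]$, an even integer $T\ge2$, and an integer $M\ge4$ with
$$\lfloor n/T\rfloor\ge C\eta^{-2}\ln M. \tag{3.1}$$
Split $x=(x_1,\dots,x_T)$ into blocks of dimension at least $\lfloor n/T\rfloor$. Let $u_1,\dots,u_M$ be the nearly orthogonal unit vectors of Lemma A.1, padded with zeros where needed. The symbol $x_0$ stands for the constant $u_1$. Define
$$h_t=(1-\eta)^t,\qquad\gamma_t=\frac{\eta h_{t-1}}2,\qquad\lambda_t=\frac{\gamma_t^{1+\nu}}2\ \ (t\le T),\qquad\lambda_{T+1}=0,\qquad\mu_t=\frac{\lambda_t-\lambda_{t+1}}{h_t},$$
$$X=\{x:\|x_t\|\le h_t,\ t\in[T]\},\qquad\rho(x)=\frac12\sum_{t=1}^T\mu_t\|x_t\|^2.$$

Permutations $\pi_1,\dots,\pi_T$ of $[M]$ determine a *path* $a_0=1$, $a_t=\pi_t(a_{t-1})$, and affine functions
$$d_{t,a}(x)=\langle u_a,x_{t-1}\rangle-\langle u_{\pi_t(a)},x_t\rangle,\qquad d_t=d_{t,a_{t-1}}.$$
Let $\psi:\mathbb R\to\mathbb R$ be the $C^2$ function that vanishes on $(-\infty,0]$ and has $\psi''(\tau)=\min\{\tau,1\}$ for $\tau\ge0$. With the convex functions $\Gamma_\pi$ of Lemma A.2, put
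$$G_t(x)=\gamma_t^\nu h_{t-1}^2\,\Gamma_{\pi_t}\Big(\frac{x_{t-1}}{h_{t-1}},\frac{x_t}{h_{t-1}}\Big).$$
In a neighborhood of $X$ we have
$$G_t(x)=\gamma_t^s\sum_{a=1}^M\psi\Big(\frac{d_{t,a}(x)}{\gamma_t}-1\Big). \tag{3.2}$$
Thus, if $x_{t-1}$ points along $u_a$, then $G_t$ pushes $x_t$ along $u_{\pi_t(a)}$.

The smooth term is $f=\sum_{t\text{ odd}}G_t$. The second term is one of
$$\varphi_{\rm I}=\rho+I_X+\sum_{t\text{ even}}I_{\{d_t\le2\gamma_t\}},\qquad\varphi_{\rm II}=\rho+I_X+\sum_{t\text{ even}}G_t.$$
Note that $\varphi_{\rm I}$ depends on the permutations only through the path.

**Lemma 3.1.** *Let $\varphi\in\{\varphi_{\rm I},\varphi_{\rm II}\}$, $\sigma_0=\eta^{(4+3\nu)/2}/64$, and $R_0=\eta^{-1/2}$. Then $(f,\varphi)\in\mathcal P(C_1,\sigma_0,R_0)$ for an absolute constant $C_1\ge1$. Moreover, if*
$$F(x)-F^*<\sigma_0R_0^s\,e^{-6\eta T}, \tag{3.3}$$
*then $a_T$ is the unique minimizer of $\|x_T-h_Tu_a\|$ over $a\in[M]$.*

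*Proof.* By Lemma A.2,
$$\|\nabla^2G_t(x)-\nabla^2G_t(y)\|\le C\gamma_t^\nu\min\{1,\|x-y\|/\gamma_t\}\le C\|x-y\|^\nu.$$
The functions $G_t$ with odd $t$ depend on disjoint sets of variables. Hence $f$ satisfies (2.2) with an absolute constant. Also, $\sum_th_t^2\le1/\eta$, so $X$ lies in the ball of radius $R_0$.

Since $\lambda_{t+1}\le(1-\eta)\lambda_t$, we have $\mu_t\ge\eta\lambda_t/h_t\ge\eta^{2+\nu}h_t^\nu/8$. Let $x,y\in X$ and $r=\|x-y\|$. The blocks with $h_t\le r\sqrt\eta/4$ contribute at most $4(r^2\eta/16)/\eta=r^2/4$ to $\|x-y\|^2$. The other blocks give
$$\sum_t\mu_t\|x_t-y_t\|^2\ge\frac{\eta^{2+\nu}}8\Big(\frac{r\sqrt\eta}4\Big)^\nu\frac{3r^2}4\ge\sigma_0r^s.$$
Since $s\ge2$, this proves (2.3) for $\rho+I_X$, and therefore for $\varphi$.

Define $x^*\in X$ by $x_t^*=h_tu_{a_t}$. Then $d_t(x^*)=h_{t-1}-h_t=2\gamma_t$. For $a\ne a_{t-1}$, inequality (A.1) gives
$$d_{t,a}(x^*)\le\frac\eta4(h_{t-1}+h_t)\le\gamma_t.$$
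As $\psi'(1)=\frac12$, it follows from (3.2) that $\nabla G_t(x^*)=\lambda_t\nabla d_t$. The same vector is a subgradient of $I_{\{d_t\le2\gamma_t\}}$ at $x^*$. Block $t$ of the vector $\nabla\rho(x^*)+\sum_j\lambda_j\nabla d_j$ equals $(\mu_th_t-\lambda_t+\lambda_{t+1})u_{a_t}=0$. Consequently,
$$F(x)-F(x^*)\ge\frac12\sum_t\mu_t\|x_t-x_t^*\|^2. \tag{3.4}$$
Finally,
$$\frac{\mu_Th_T^2}8=\frac{\lambda_Th_T}8\ge\frac{\eta^{1+\nu}h_T^s}{64}\ge\sigma_0R_0^se^{-6\eta T}.$$
So (3.3) implies $\|x_T-h_Tu_{a_T}\|<h_T/2$. By (A.1), distinct vectors $u_a$ are at distance at least one, and the last claim follows. □

We now fix the parameters. Suppose that $K\ge C$ and $L\ge1$, and set
$$\eta=\frac{(64C_1)^{2/(4+3\nu)}}K,\qquad k=\lfloor cKL\rfloor,\qquad T=2k+2. \tag{3.5}$$
Choosing first $c$ small and then $C$ large, we obtain
$$1/K\le\eta\le\tfrac12,\qquad T\le KL,\qquad6\eta T<L,\qquad C_1/\sigma_0=H/\sigma.$$
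Therefore a scaling of the variables and of the objective maps $\mathcal P(C_1,\sigma_0,R_0)$ onto $\mathcal P(H,\sigma,R)$. It preserves the size of a model family, and it turns the right-hand side of (3.3) into a number larger than $\epsilon$. Condition (3.1) holds whenever $n\ge CK^3L\ln M$. *To prove a lower bound, it is thus enough to show that $k$ rounds do not suffice to identify $a_T$.*

## 4. Lower complexity bounds.

### 4.1. Methods with exact subproblems.

For $x\in X$, define the lists
$$S_t(x)=\{a\in[M]:|\langle u_a,x_t\rangle|>\eta h_t/2\}.$$
By (A.2) and (3.1), $|S_t(x)|\le8/\eta^2\le n\le D$. For even $t$ we have
$$d_t(x)>2\gamma_t\quad\Longrightarrow\quad a_{t-1}\in S_{t-1}(x)\ \text{ or }\ a_t\in S_t(x). \tag{4.1}$$

Any sequence $\mathbf a=(a_1,\dots,a_{2j})\in[M]^{2j}$ defines the truncated set
$$Q(\mathbf a)=\{x\in X:\langle u_{a_{t-1}},x_{t-1}\rangle-\langle u_{a_t},x_t\rangle\le2\gamma_t,\ t=2,4,\dots,2j\}.$$
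Let $x(q,\mathbf a)$ be the unique minimizer of $q+\rho$ on $Q(\mathbf a)$. If this problem is infeasible, we regard all its lists as empty.

The next lemma provides a permutation that no model in the family can imitate.

**Lemma 4.1.** *For every model family of size $D$ there are a permutation $\pi$ of $[M]$ and an integer $J\le D^C\ln M$ with the following property. For every $j\le k$, every model $q$, and all $a_1,\dots,a_{2j-1}$, fewer than $J$ values of $a_{2j}$ satisfy*
$$\pi(a_{2j})\in S_{2j+1}(x(q,\mathbf a)).$$

*Proof.* Fix $j$ and $a_1,\dots,a_{2j-1}$. For each of the $M^2$ pairs $(a_{2j},a')$, the inclusion $a'\in S_{2j+1}(x(q_\theta,\mathbf a))$ is equivalent to
$$\begin{aligned}\exists(x,\tau,w)\ \forall(x',\tau',w'):\quad&x\in Q(\mathbf a),\quad\Phi(\theta,x,\tau,w),\quad|\langle u_{a'},x_{2j+1}\rangle|>\eta h_{2j+1}/2,\\&\big[x'\in Q(\mathbf a),\ \Phi(\theta,x',\tau',w')\big]\Rightarrow\tau+\rho(x)\le\tau'+\rho(x').\end{aligned}$$
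Since $T\le n\le D$, Lemma A.3 applies. As $\theta$ varies, we obtain at most $M^{2D}\exp(D^C)$ different systems of $M$ lists indexed by $a_{2j}$. Over all $j$ and all prefixes, the number of systems is at most $Z=TM^{T+2D}\exp(D^C)$. None of them depends on $\pi$.

Take $\pi$ uniformly at random. For one system, the probability that $\pi(a)$ belongs to list number $a$ for at least $J$ indices $a$ is at most
$$\binom MJD^J\frac{(M-J)!}{M!}=\frac{D^J}{J!}\le\Big(\frac{eD}J\Big)^J.$$
(If $J>M$, the probability is zero.) With $J=\lceil e^2D+\ln Z\rceil$, this is less than $1/Z$. A union bound gives the required permutation. □

**Theorem 4.2.** *Let $K\ge C$, $L\ge1$, and*
$$n\ge CK^3L\ln(DW).$$
*For every model family of size $D$ there are a function $f$ and a finitely supported random function $\varphi$, with $(f,\varphi)\in\mathcal P(H,\sigma,R)$, such that the following holds. Every subproblem method of width $W$ with at most $cKL$ rounds finds an $\epsilon$-solution with probability at most $1/10$.*

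*Proof.* Use (3.5) and $M=(DW)^C$ with a large integer exponent. For all odd $t$, let $\pi_t$ be the permutation of Lemma 4.1. This fixes $f$. Choose $a_2,a_4,\dots,a_T$ independently and uniformly, and take $\varphi=\varphi_{\rm I}$.

Fix the random choices of the method, and extend its rules arbitrarily to all histories. Consider a simulated run in which a model $q$ selected in round $j$ is answered by $x=x(q,(a_1,\dots,a_{2j}))$ and the value $\rho(x)$, or by a report that this truncated problem is infeasible. In this run, the models selected in round $j$ depend only on $a_2,\dots,a_{2j-2}$.

Consider one answer $x$ in round $j$. Given the past, $a_{2j}$ is uniform. By Lemma 4.1,
$$\mathbb P\big(a_{2j+1}\in S_{2j+1}(x)\big)\le J/M.$$
For $t\ge2j+2$, the index $a_t$ is uniform and independent of $x$, so $\mathbb P(a_t\in S_t(x))\le D/M$. By (4.1), with probability at least $1-kW(J+TD)/M$, every simulated answer lies in $\operatorname{dom}\varphi$.

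On this event the simulated and true runs coincide. Indeed, a minimizer over a larger set that lies in $\operatorname{dom}\varphi$ is the unique minimizer of $q+\varphi$. Infeasibility on a larger set also implies true infeasibility.

The simulated output is independent of $a_T=a_{2k+2}$, so it identifies $a_T$ with probability at most $1/M$. By Lemma 3.1, the true run succeeds with probability at most
$$\frac{1+kW(J+TD)}M\le\frac1{10}.\qquad\square$$

*Remark 4.3.* The function $f$ does not depend on the method. The function $\varphi$ is simple in the usual sense: it is a quadratic restricted by $\mathcal O(KL)$ ball and linear constraints.

### 4.2. Methods with arbitrary messages.

A processor that holds $\varphi_{\rm I}$ could simply announce $a_T$. We therefore pass to $\varphi_{\rm II}$, which gives its holder no information about the end of the path.

**Theorem 4.4.** *Let $K\ge C$, $L\ge1$, and*
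$$n\ge CK^3L\ln(nb).$$
*There is a finitely supported distribution on $\mathcal P(H,\sigma,R)$ under which every splitting protocol with $b$-bit messages and at most $cKL$ rounds finds an $\epsilon$-solution with probability at most $1/10$.*

*Proof.* Use (3.5), a perfect square $M=(nb)^C$, independent uniform permutations $\pi_t$, and $\varphi=\varphi_{\rm II}$. The odd permutations determine $f$ and the even ones determine $\varphi$. By Lemma 3.1, an $\epsilon$-solution determines $a_T$. Since $k\le T-2$ and $T\le n$, Lemma A.4 bounds the probability of success by $1/10$ when the exponent in $M$ is large enough. □

**Corollary 4.5.** *Let $N\ge C$. To solve every problem in $\mathcal P(H,0,R)$ to accuracy $\epsilon$ with probability above $1/10$, more than $cN$ rounds are needed*

(a) *by every subproblem method of width $W$ for a model family of size $D$, if $n\ge CN^3\ln(DW)$;*

(b) *by every splitting protocol with $b$-bit messages, if $n\ge CN^3\ln(nb)$.*

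*Proof.* Apply Theorems 4.2 and 4.4 with $\sigma=e\epsilon/R^s$. Then $L=1$ and $N/2\le K\le N$. □

The case $\nu=0$ also yields a bound of the kind proved in [2], with a limit on the message length in place of the structural assumption.

**Corollary 4.6.** *Consider convex functions $f,\varphi$ on $\mathbb R^n$ with $H$-Lipschitz gradients, where $\varphi$ is $\sigma$-strongly convex and the minimizer of the sum has norm at most $R$. Let $K=\sqrt{H/\sigma}\ge C$, $L=\ln(\sigma R^2/\epsilon)\ge1$, and $n\ge CK^3L\ln(nb)$. Then every splitting protocol with $b$-bit messages that succeeds with probability above $1/10$ on all such pairs needs more than $cKL$ rounds.*

*Proof.* Take $\nu=0$ and delete $I_X$ from $\varphi_{\rm II}$. We have $\eta^2/8\le\mu_t\le1$. By Lemma A.2, both Hessians are bounded by an absolute constant, which we may take as $C_1$. Inequality (3.4) holds on $\mathbb R^n$, so the proof of Theorem 4.4 applies unchanged. □

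The cubic relation between dimension and rounds has a direct consequence for Chebyshev approximation.

**Theorem 4.7.** *Let $\kappa\ge1$ and $n\ge C\kappa^2(k+1)^3\ln(nb)$. Suppose that the rows of a problem $\min_{x\in\mathbb R^n}\|Ax-y\|_\infty$ are divided between two processors. There is a distribution on problems with at most $(nb)^C$ rows under which every $k$-round protocol with $b$-bit messages finds a point within a factor $\kappa$ of the optimum with probability at most $1/10$.*

*Proof.* Take $T=2k+2$ and $\eta=1/(2\kappa T)$, with $M$ and the $\pi_t$ as in Theorem 4.4. Then (3.1) holds. Let the residuals be all the functions $d_{t,a}$, divided according to the parity of $t$. At the point $x_t=u_{a_t}$, they are at most $\eta/2$ in absolute value.

Let $x$ be a $\kappa$-approximate solution, and put $\Pi=\pi_T\circ\dots\circ\pi_1$. Summing the residuals along the trajectory of any $a$, we get
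$$|\langle u_a,u_1\rangle-\langle u_{\Pi(a)},x_T\rangle|\le\kappa T\eta/2=\tfrac14.$$
Hence $\langle u_{a_T},x_T\rangle\ge\frac34$, while $\langle u_a,x_T\rangle\le\frac38$ for all other $a$. So $x$ determines $a_T$, and Lemma A.4 applies. □

*Remark 4.8.* For fixed $\kappa>1$, the method of [13] solves this problem with $n^{1/3}$ weighted least-squares systems, up to logarithmic factors. Assembling such a system takes one exchange of $\mathcal O(n^2)$ real numbers. Theorem 4.7 shows that no protocol with messages of a fixed polynomial length in $n$ can lower the exponent $1/3$.

## 5. A matching accelerated scheme.

The rates in this section are essentially known [8, 16, 20]. We include a short scheme to verify that they are attained under Definitions 2.1 and 2.2. It couples descent steps with the movement of an auxiliary point, in the spirit of [15].

The scheme uses approximations $\hat f,\hat g,\hat A$ which satisfy, on $\{\|x\|\le R\}$,
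$$|\hat f-f|\le Hr^s,\qquad\|\hat g-\nabla f\|\le Hr^s/R,\qquad\|\hat A-\nabla^2f\|\le2Hr^\nu,\qquad\hat A\succeq0, \tag{5.1}$$
for every radius $r$ generated in Step 1. All these radii are at most $R$. Exact data are admissible. Put $\hat F=\hat f+\varphi$.

---

**Algorithm 1** Accelerated cubic regularized Newton method.

**Step 0.** Let $x$ minimize $\langle\hat g(0),z\rangle+\frac12\langle\hat A(0)z,z\rangle+\varphi(z)$. Set $\Delta=5HR^s$.

**Step 1.** If $\Delta\le\epsilon$, return $x$. Set $R_\Delta=\min\{R,(s\Delta/\sigma)^{1/s}\}$, with $R_\Delta=R$ if $\sigma=0$. Set $v=0$ if $R_\Delta=R$, and $v=x$ otherwise. Define
$$\alpha=\min\Big\{1,\Big(\frac\Delta{HR_\Delta^s}\Big)^{\frac2{4+3\nu}}\Big\},\qquad r=\Big(\frac{\alpha\Delta}{64H}\Big)^{1/s},\qquad\Lambda=20Hr^{\nu-1},\qquad\delta=\frac r{3\alpha}.$$

**Step 2.** Repeat Steps 2.1 and 2.2 exactly $\lceil600/\alpha\rceil$ times.

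**Step 2.1.** Set $y=(1-\alpha)x+\alpha v$. Compute $x^+=y+h$, where $h$ minimizes
$$\langle\hat g(y),h\rangle+\tfrac12\langle\hat A(y)h,h\rangle+\tfrac\Lambda6\|h\|^3+\varphi(y+h).$$
Set $g=\hat g(x^+)-\hat g(y)-\hat A(y)h-\frac\Lambda2\|h\|h$.

**Step 2.2.** If $\hat F(x^+)\le\hat F(x)-\alpha\Delta/4$, set $x:=x^+$. Otherwise, if $g\ne0$, replace $v$ by the projection of $v-\delta g/\|g\|$ onto $\{\|z\|\le R\}$.

**Step 3.** Set $\Delta:=\Delta/2$ and go to Step 1.

---

**Theorem 5.1.** *Let $(f,\varphi)\in\mathcal P(H,\sigma,R)$ and $0<\epsilon\le HR^s$. Algorithm 1 returns an $\epsilon$-solution after $\mathcal O(N)$ subproblems. If $0<\sigma\le H$ and $L\ge1$, it uses $\mathcal O(KL)$ subproblems.*

*Proof.* We show that $F(x)-F^*\le\Delta$ at each entry to Step 1. By (2.2) and (5.1), the quadratic in Step 0 differs from $f-f(0)$ by at most $\frac52HR^s$ on $\operatorname{dom}\varphi$. This proves the claim initially.

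Assume the claim at the start of a phase, and let $x^*$ be a minimizer. Then $\|v-x^*\|\le R_\Delta$, because (2.3) implies $F(x)-F^*\ge\frac\sigma s\|x-x^*\|^s$.

In Step 2.1, put $\xi=g+\frac\Lambda2\|h\|h$. Then
$$\|\xi\|\le H\|h\|^{1+\nu}+2Hr^\nu\|h\|+2Hr^{1+\nu}\le\tfrac\Lambda4\max\{\|h\|,r\}^2.$$
If $\|h\|\ge r$, then $-\langle g,h\rangle\ge\frac\Lambda4\|h\|^3$ and $\|g\|\le\frac{3\Lambda}4\|h\|^2$. Otherwise, $-\langle g,h\rangle\ge-5Hr^s$ and $\|g\|\le15Hr^{1+\nu}$. In both cases,
$$\langle g,y-x^+\rangle\ge\tfrac r3\|g\|-10Hr^s. \tag{5.2}$$
Since $g-\hat g(x^+)\in\partial\varphi(x^+)$, the point $z=(1-\alpha)x+\alpha x^*$ satisfies
$$F(x)-\alpha(F(x)-F^*)\ge F(z)\ge F(x^+)+\langle g,y-x^+\rangle-\alpha\langle g,v-x^*\rangle-2Hr^s. \tag{5.3}$$

An accepted step lowers $F(x)$ by at least $\alpha\Delta/4-2Hr^s\ge\alpha\Delta/5$. Suppose that $F(x)-F^*>\Delta/2$ at the end of the phase, and hence throughout it. Then at most $3/\alpha$ steps are accepted.

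In a rejected step, $F(x^+)>F(x)-\alpha\Delta/4-2Hr^s$. So (5.2) and (5.3) give
$$\alpha\langle g,v-x^*\rangle>\frac{\alpha\Delta}4-14Hr^s+\frac r3\|g\|>\frac r3\|g\|.$$
Thus $g\ne0$, and $\|v-x^*\|^2$ decreases by at least $\delta^2$. The number of rejected steps is at most
$$\frac{R_\Delta^2}{\delta^2}=9\cdot64^{2/s}\,\alpha^{2-2/s}\Big(\frac{HR_\Delta^s}\Delta\Big)^{2/s}\le\frac{576}\alpha.$$
This contradicts the length of the phase and proves the claim.

Each phase uses $\mathcal O\big((HR^s/\Delta)^{2/(4+3\nu)}\big)$ subproblems, and these numbers sum to $\mathcal O(N)$. If $0<\sigma\le H$ and $L\ge1$, the phases with $\Delta\ge\sigma R^s$ cost $\mathcal O(K)$ in total. Each of the remaining $\mathcal O(L)$ phases costs $\mathcal O(K)$, since $HR_\Delta^s/\Delta\le sH/\sigma$. □

*Remark 5.2.* With exact data, Algorithm 1 is a subproblem method with $W=1$ and $D=\mathcal O(n^2)$. Hence Theorem 4.2 and Corollary 4.5(a) are sharp up to absolute constants for every family that contains its models.

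For protocols, scale the problem so that $H=R=1$. Suppose that $|f|$, $\|\nabla f\|$, and $\|\nabla^2f\|$ are at most $V\ge1$ on the unit ball. Our hard instances have $V=\mathcal O(1)$, since before scaling $\|\nabla^2f\|$, $|f(0)|$, and $\|\nabla f(0)\|$ are bounded by absolute constants.

The holder of $\varphi$ runs Algorithm 1. It sends each evaluation point rounded toward zero, receives the rounded value, gradient, and Hessian of $f$, and projects the last onto the positive semidefinite cone. Since $r^s\ge c\epsilon^2$, condition (5.1) holds with $\mathcal O(\ln(2nV/\epsilon))$ bits per number. This gives $\mathcal O(1)$ rounds per subproblem with $b=\mathcal O(n^2\ln(2nV/\epsilon))$. So Theorem 4.4 and Corollary 4.5(b) are sharp on this subclass for messages of at least that length.

## 6. Conclusion.

In high dimension, the exponent $2/(4+3\nu)$ is the cost of treating the two terms of a composite objective separately. It does not depend on $f$ being hidden in a black box. Within our assumptions, complete knowledge of $f$, randomization, parallel subproblems, and arbitrary messages improve on one cubic Newton subproblem per round by at most a constant factor.

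The results have two limitations. First, the hard function $f$ is built from a large random table, so faster methods for particular short formulas are not excluded. Second, Corollary 4.5 needs $n$ of order $N^3$ up to logarithms, whereas path-following methods beat $N$ only for $n$ below about $N^2$. The optimal number of rounds between these two thresholds remains open.

## Appendix A. Auxiliary results.

**Lemma A.1.** *Let $\eta\in(0,\frac12]$, $M\ge2$, $p=\lceil800/\eta^2\rceil$, and $m\ge C\eta^{-2}\ln M$. There are unit vectors $u_1,\dots,u_M\in\mathbb R^m$ such that*
$$|\langle u_a,u_{a'}\rangle|\le\eta/4\qquad(a\ne a'), \tag{A.1}$$
$$\sum_{a\in S}\langle u_a,v\rangle^2\le2\|v\|^2\qquad(v\in\mathbb R^m,\ |S|\le p). \tag{A.2}$$

*Proof.* Take independent uniform entries $\pm m^{-1/2}$. By Hoeffding's inequality, a given pair violates (A.1) with probability at most $2e^{-m\eta^2/32}$. By [6, Lemma 5.1], the matrix with columns $u_a$, $a\in S$, has norm above $\sqrt2$ with probability at most $2C^{|S|}e^{-cm}$. There are at most $M^2$ pairs and $M^p$ nonempty sets, so a union bound applies. □

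The next lemma stores a permutation in a convex function whose smoothness is independent of $M$.

**Lemma A.2.** *Let $\pi$ be a permutation of $[M]$, let $c_a=(u_a,-u_{\pi(a)})$, and define*
$$\Gamma^0(w)=\frac{\eta^2}4\sum_{a=1}^M\psi\Big(\frac2\eta\langle c_a,w\rangle-1\Big).$$
*There is a convex $C^2$ function $\Gamma_\pi$ that equals $\Gamma^0$ on $\{\|w\|\le2\}$ and satisfies, for all $w,w'$,*
$$\|\nabla^2\Gamma_\pi(w)\|\le C,\qquad\|\nabla^2\Gamma_\pi(w)-\nabla^2\Gamma_\pi(w')\|\le\frac C\eta\|w-w'\|.$$

*Proof.* Since $\pi$ is injective, (A.2) gives $\sum_{a\in S}c_ac_a^{\top}\preceq4I$ for $|S|\le p$. Call $a$ *active* at $w$ if $\langle c_a,w\rangle>\eta/2$. If $\|w\|\le5$, fewer than $400/\eta^2$ indices are active. Otherwise, $\lceil400/\eta^2\rceil\le p$ of them would give $\sum_a\langle c_a,w\rangle^2>100\ge4\|w\|^2$. Hence at most $p$ indices are active at one or the other of two points of this ball.

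Only active indices contribute to
$$\nabla^2\Gamma^0(w)=\sum_a\psi''\Big(\frac2\eta\langle c_a,w\rangle-1\Big)c_ac_a^{\top}.$$
Therefore, on $\{\|w\|\le5\}$, this Hessian has norm at most $4$ and Lipschitz constant at most $8\sqrt2/\eta$. Since $\Gamma^0$ and its gradient vanish at the origin, both are bounded on this ball by absolute constants.

Let $\chi(w)=\chi_0(\|w\|)$, where $\chi_0$ is a fixed smooth function equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. The first three derivatives of $\chi$ are bounded independently of the dimension. By the product rule, the Hessian of $\chi\Gamma^0$ is bounded by an absolute constant $C_2$ and is $C/\eta$-Lipschitz everywhere.

The function $\omega(w)=\psi(\|w\|-2)$ is convex and vanishes for $\|w\|\le2$. For $r=\|w\|\ge2$ and $z=w/r$,
$$\nabla^2\omega(w)=\psi''(r-2)\,zz^{\top}+\frac{\psi'(r-2)}r(I-zz^{\top}).$$
This Hessian is bounded and Lipschitz with absolute constants, and it is at least $\frac16I$ for $r\ge3$. Thus $\Gamma_\pi=\chi\Gamma^0+6C_2\omega$ has a positive semidefinite Hessian both for $r\le3$ and for $r\ge3$, and it has the required properties. □

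**Lemma A.3.** *Let $D\ge2$. Consider $P$ formulas $\exists y\,\forall z\,\Phi_i(\theta,y,z)$ with $\theta\in\mathbb R^D$. Suppose that each $\Phi_i$ is a Boolean combination of at most $10D$ real polynomial inequalities of degree at most $D$ in at most $10D$ variables. Then, as $\theta$ varies, the vector of their truth values takes at most $P^D\exp(D^C)$ values.*

*Proof.* By quantifier elimination with two blocks [7, Theorem 14.16], each formula is equivalent to a Boolean combination of sign conditions on at most $\exp(D^C)$ polynomials in $\theta$ of degree at most $\exp(D^C)$. By Warren's bound in the form used in [10], any $m$ polynomials of degree at most $d$ in $D$ variables realize at most $(24md)^D$ sign vectors. Combining the two facts proves the lemma. □

The last lemma adapts the pointer-chasing argument of Nisan and Wigderson [19] to permutations.

**Lemma A.4.** *Let $M\ge4$ be a perfect square, and let $\pi_1,\dots,\pi_T$ be independent uniform permutations of $[M]$. One processor holds the odd permutations and the other holds the even ones. After at most $T-2$ rounds with $b$-bit messages, a designated processor names $a_T$ correctly with probability at most*
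$$\frac1M+T\beta,\qquad\beta=\Big(\frac{1+2Tb+(T+1)\ln M}{2\sqrt M}\Big)^{1/2}.$$

*Proof.* Fix the random bits, and let the guess be announced in round $T-1$. Let $Z_j$ consist of the messages of the first $j$ rounds and the indices $a_1,\dots,a_j$. Each item of $Z_j$ is a function of the earlier items and of one processor's input. Hence the two inputs are independent given $Z_j$.

Let $e_j$ be the expected total variation distance between the law of $a_{j+1}$ given $Z_j$ and the uniform law. Then $e_0=0$. We claim that $e_{j+1}\le e_j+\beta$ for $j\le T-2$.

Let $Y$ consist of $Z_j$ and the message sent in round $j+1$ by the holder of $\pi=\pi_{j+2}$. The remaining items of $Z_{j+1}$, including $a_{j+1}$, are functions of $Z_j$ and the other input. So they are independent of $\pi$ given $Y$. Also, $a_{j+1}$ has the same law given $Y$ as given $Z_j$. Let $\tau_Y(a)\in[0,1]$ be the total variation distance between the law of $\pi(a)$ given $Y$ and the uniform law. Then
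$$e_{j+1}=\mathbb E\,\tau_Y(a_{j+1})\le e_j+\frac1M\sum_a\mathbb E\,\tau_Y(a). \tag{A.3}$$

Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information, both in nats. For a set $S$ of $\sqrt M$ indices,
$$\mathsf H(\pi|_S)=\sum_{i=0}^{\sqrt M-1}\ln(M-i)\ge\sqrt M\ln M-1.$$
By subadditivity of conditional entropy,
$$\sum_{a\in S}\mathsf I(\pi(a);Y)\le\sqrt M\ln M-\mathsf H(\pi|_S\mid Y)\le1+\mathsf H(Y)\le1+2Tb+(T+1)\ln M.$$
Sum this over a partition of $[M]$ into such sets. Pinsker's and Jensen's inequalities then bound the last term of (A.3) by $\beta$, which proves the claim.

Finally, the guess is a function of $Z_{T-1}$. It is therefore correct with probability at most $1/M+e_{T-1}\le1/M+T\beta$. □

## REFERENCES

[1] D. Adil, B. Bullins, A. Jambulapati, and A. Sidford, *Convex optimization with p-norm oracles*, arXiv:2410.24158, 2024.

[2] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, in NIPS, 2015.

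[3] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

[4] S. Assadi, N. Karpov, and Q. Zhang, *Distributed and streaming linear programming in low dimensions*, in PODS, 2019.

[5] C.S. Bai, *Tight lower bounds under matched high-order Hölder smoothness and uniform convexity*, arXiv:2611.05527, 2026.

[6] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx., 28 (2008), pp. 253–263.

[7] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[8] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, in NeurIPS, 2022.

[9] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, *Near-optimal lower bounds for convex optimization for all orders of smoothness*, in NeurIPS, 2021.

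[10] P.W. Goldberg and M.R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Mach. Learn., 18 (1995), pp. 131–148.

[11] G.N. Grapiglia and Yu. Nesterov, *Accelerated regularized Newton methods for minimizing composite convex functions*, SIAM J. Optim., 29 (2019), pp. 77–99.

[12] G.N. Grapiglia and Yu. Nesterov, *Tensor methods for minimizing convex functions with Hölder continuous higher-order derivatives*, SIAM J. Optim., 30 (2020), pp. 2750–2779.

[13] A. Jambulapati, Y.P. Liu, and A. Sidford, *Improved iteration complexities for overconstrained p-norm regression*, in STOC, 2022; arXiv:2111.01848.

[14] Y. Li, R. Wang, and D.P. Woodruff, *Tight bounds for the subspace sketch problem with applications*, in SODA, 2020.

[15] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, *Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization*, arXiv:2609.21880, 2026.

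[16] R.D.C. Monteiro and B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 23 (2013), pp. 1092–1125.

[17] Yu. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005), pp. 127–152.

[18] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[19] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993), pp. 211–219.

[20] C. Song, Y. Jiang, and Y. Ma, *Unified acceleration of high-order algorithms under Hölder continuity and uniform convexity*, arXiv:1906.00582, 2019.

[21] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, *A single-phase, proximal path-following framework*, Math. Oper. Res., 43 (2018), pp. 1326–1347.

[22] J.N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity, 3 (1987), pp. 231–243.

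[23] S.S. Vempala, R. Wang, and D.P. Woodruff, *The communication complexity of optimization*, in SODA, 2020.

[24] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in NIPS, 2016.
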